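# Rare eigenvalues of two coupled random matrices, and the real branch of the spectral curve

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the hermitian two-matrix model, the curve along which the two spectra could be strongly correlated avoids the supports of the densities. We show that this curve governs the rare eigenvalues. For polynomial potentials of any degree with uniformly convex action, we find the mixed two-point function to the right of both spectra. Divided by the product of the densities, it tends to a cross-ratio of four points of the spectral curve in two regions, and it is exponentially large in a third. One boundary is a real arc of the curve, across which there is a universal error function. The eigenvectors undergo the same transition. Their squared overlap is of order $1/N$ in the first two regions, and tends in the third to one minus the mixed resolvent.

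---

Eynard [1] found that the spectra of two coupled random matrices are almost uncorrelated. He also noticed that the mixed two-point function takes a universal form within a distance $N^{-1/2}$ of the spectral curve. The curve does not meet the product of the supports, so he left this observation without an interpretation. At finite $N$, however, an eigenvalue can be found anywhere. We therefore ask how the eigenvalues that escape from the two spectra are correlated.

The closest rigorous results concern Gaussian or Brownian models. Auffinger and Gold [2] obtained the joint large deviation rate of the top eigenvalues of two correlated GOE matrices. Ganguly and Hegde [3] found three regimes, separated by tangency conditions, in the exponent of the two-point tail of the Airy process. Eigenvectors of spiked Gaussian matrices are studied in [4,5].

For general potentials, the effective action of a pair of eigenvalues appears in the physics of instantons [6,7], where one integrates over the pair. The Riemann–Hilbert analysis of [8] treats the eigenvalues of one matrix, when one potential is even and the other is an even quartic.

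Here we assume a convex action, with no restriction on degree or parity. We obtain the constant-order limit of the pair correlation, its crossover on the curve, and the eigenvector overlap. The scaling form of [1] turns out to be the tail of an error function, similar to the one at the edge of normal matrix models [9]. We also find where the effective action of [6,7] gives the pair density pointwise, and where it does not.

The proofs combine the operators of [1], the differential systems of [10], the zero counting of [11,12], and convexity arguments in the spirit of [13].

## 1. The 2-matrix model outside the spectrum

Let $M,\tilde M$ be $N\times N$ hermitian matrices with law
$$\mathbb P\propto e^{-N\operatorname{tr}(V(M)+\tilde V(\tilde M)-M\tilde M)}\,dM\,d\tilde M .$$
**Throughout, $V,\tilde V$ are real polynomials with $V'',\tilde V''\ge c>1$.** Any polynomial action $V(\lambda)+\tilde V(\mu)-\lambda\mu$ with everywhere positive definite Hessian is brought to this form by a rescaling $(sM,\tilde M/s)$. Put $d=\deg V'$ and $\tilde d=\deg\tilde V'$.

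The spectral measures converge to limits $\rho,\tilde\rho$. If both potentials have degree at least 4, this is Theorem 1.1 of [14]. Otherwise the model reduces to a one-matrix model and an independent Gaussian matrix. Let $[a,b]$, $[\tilde a,\tilde b]$ be the convex hulls of the supports, and let $\omega(z)=\int(z-s)^{-1}d\rho(s)$ and $\tilde\omega$ be the resolvents.

Let $R(\lambda)$, $\tilde R(\mu)$ be the densities of eigenvalues, of total mass $N$, and $R_{11}(\lambda,\mu)$ the density of mixed pairs, of mass $N^2$. We study
$$g_N(\lambda,\mu)=\frac{R_{11}(\lambda,\mu)}{R(\lambda)\tilde R(\mu)},\qquad\lambda>b,\quad\mu>\tilde b .$$
Unless stated otherwise, limits are locally uniform.

The spectral curve is parametrized, as in [1], by
$$\Lambda(x)=\alpha x+\sum_{k=0}^{\tilde d}\alpha_kx^{-k},\qquad\tilde\Lambda(x)=\frac\alpha x+\sum_{k=0}^{d}\tilde\alpha_kx^k .$$
Appendices 2 and 3 construct these functions and prove the following. There are $0<\tilde\beta<\beta$ such that, on $x>0$, $\Lambda$ decreases strictly to $\Lambda(\beta)=b$ and then increases strictly. The same holds for $\tilde\Lambda$, with minimum $\tilde\Lambda(\tilde\beta)=\tilde b$. Moreover $\Lambda'<0<\tilde\Lambda'$ on $(\tilde\beta,\beta)$.

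So $\Lambda(x)=\lambda$ has two positive roots $x_-<x_+$, and $\tilde\Lambda(y)=\mu$ has two positive roots $y_-<y_+$. They satisfy
$$\tilde\Lambda(x_+)=V'(\lambda)-\omega(\lambda),\qquad\Lambda(y_-)=\tilde V'(\mu)-\tilde\omega(\mu).\tag{1.1}$$

The image of $x>0$ consists of a decreasing *middle arc*, $\tilde\beta<x<\beta$, and two increasing *outer arcs*. Define
$$\lambda_c=\Lambda(\tilde\beta),\quad m(\lambda)=\tilde\Lambda(x_-),\quad\kappa(\lambda)=\tilde\Lambda(x_+)-m(\lambda),\quad I(\lambda)=\int_b^\lambda\kappa .$$
Symmetrically, let $\tilde m(\mu)=\Lambda(y_+)$, $\tilde\kappa=\Lambda(y_-)-\tilde m$ and $\tilde I=\int_{\tilde b}^\mu\tilde\kappa$.

We have $\kappa>0$. For $\lambda\le\lambda_c$ this follows from the monotonicity of $\tilde\Lambda$. For $\lambda>\lambda_c$, (1.1) gives $0<m'<1/c$ and $\kappa'>c-1/c$.

The answer involves the two functions
$$\mathcal X=\frac{(x_+-y_+)(x_--y_-)}{(x_+-y_-)(x_--y_+)},\qquad\Phi=\int_{x_-}^{y_+}(\lambda-\Lambda(x))\,\tilde\Lambda'(x)\,dx .$$
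Note that $\partial_\lambda\Phi=\mu-m$ and $\partial_\mu\Phi=\lambda-\tilde m$. Hence $\Phi=0$ on the middle arc, and $\Phi$ equals $I$ or $\tilde I$ on the outer arcs. We distinguish three regions:

- The *corner* $\mathcal C=\{x_->y_+\}$ lies below the middle arc. There both derivatives of $\Phi$ are negative and $\mathcal X>1$.
- The *bound region* $\mathcal B=\{x_-<y_+,\ \Phi>0\}$ contains the outer arcs and the domain between them.
- The *wings* are $\mathcal W=\{x_-<y_+,\ \Phi<0\}$. There the two derivatives have opposite signs and $0<\mathcal X<1$.

**Theorem 1.** *We have $N^{-1}\log R\to-I$, and*
$$g_N\to\mathcal X\quad\text{in }\mathcal C\cup\mathcal W,\qquad N^{-1}\log g_N\to\Phi\quad\text{in }\mathcal B .$$

To describe the middle arc we use the branch $m_N\to m$ of the exact finite-$N$ spectral curve, defined in Section 1.2.

**Theorem 2.** *Let $b<\lambda<\lambda_c$, $x=x_-(\lambda)$ and $\mu=m_N(\lambda)+\epsilon\sqrt{|m'(\lambda)|/N}$, with $\epsilon$ fixed. Then*
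$$\frac{g_N}{\sqrt N}\to\frac{(x_+-x)(x-y_-)}{x_+-y_-}\sqrt{-\Lambda'(x)\tilde\Lambda'(x)}\;\;e^{\epsilon^2/2}\int_{-\infty}^\epsilon e^{-s^2/2}ds,$$
*where $y_-$ is evaluated at $m(\lambda)$.*

The outer arcs give the response of one matrix to the other. Conditioning on an eigenvalue always means taking the Palm measure.

**Theorem 3.** *Condition $M$ to have an eigenvalue at $\lambda>b$, and let $\mu_1$ be the largest eigenvalue of $\tilde M$. If $\lambda\le\lambda_c$, then $\mu_1\to\tilde b$ in probability. If $\lambda>\lambda_c$, there are numbers $\mu_N\to m(\lambda)$ such that $\sqrt N(\mu_1-\mu_N)$ converges in law to a centered Gaussian of variance $m'(\lambda)$.*

### 1.1 Orthogonal polynomials

Let $p_n,\tilde p_n$ be the monic biorthogonal polynomials for the weight $e^{-N(V+\tilde V-\lambda\mu)}$. Let $h_n>0$ be their norms and $\gamma_n^2=h_n/h_{n-1}$. Set
$$\psi_n=h_n^{-1/2}p_ne^{-NV},\qquad\chi_n(\lambda)=\int\tilde\psi_n(\mu)e^{N\lambda\mu}d\mu,$$
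and define $\tilde\psi_n,\tilde\chi_n$ symmetrically.

Let $Q_{nk}=\iint\lambda\,\psi_n\tilde\psi_k\,e^{N\lambda\mu}$, and let $\tilde Q$ be the same with $\mu$ in place of the factor $\lambda$. Integration by parts gives
$$\lambda\psi=Q\psi,\quad\psi'=-N\tilde Q\psi,\qquad\lambda\chi=\chi Q,\quad\chi'=N\chi\tilde Q,\qquad\mu\tilde\chi=\tilde Q\tilde\chi,\quad\tilde\chi'=NQ\tilde\chi .\tag{1.2}$$
The entry $Q_{nk}$ vanishes unless $-\tilde d\le k-n\le1$. Exchanging the matrices exchanges $Q$ and $\tilde Q^T$.

We need the kernels
$$H(\lambda,\lambda')=\sum_{n<N}\psi_n(\lambda)\chi_n(\lambda'),\qquad K=\sum_{n<N}\psi_n(\lambda)\tilde\psi_n(\mu),\qquad E=e^{N\lambda\mu}-\sum_{n<N}\chi_n(\lambda)\tilde\chi_n(\mu).$$
By the Eynard–Mehta theorem [15], the correlation functions are determinants of the block kernel $\begin{pmatrix}H&K\\-E&\tilde H\end{pmatrix}$, where $\tilde H$ is the analogue of $H$ for $\tilde M$. In particular
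$$R=H(\lambda,\lambda),\qquad R_{11}=R\tilde R+KE .$$

Let $\mathbb P_n$ be the model with $n\times n$ matrices and the same $N$ in the exponent. Let $\mathbb P_n^\lambda$ be the restriction of the density of $\mathbb P_{n+1}$ to $M=\lambda\oplus M'$, normalized. The Itzykson–Zuber and Andréief formulas give
$$p_n(z)=\mathbb E_n\det(z-M),\qquad\chi_n(\lambda)=Z_n(\lambda)\,\mathbb E_n^\lambda\det(\lambda-M'),\quad Z_n(\lambda)>0,\tag{1.3}$$
$$\mathbb E_n\det(z-M)\det(w-\tilde M)=h_n\sum_{k\le n}p_k(z)\tilde p_k(w)/h_k .\tag{1.4}$$
For (1.4), apply the Cauchy–Binet formula to the $n\times n$ corner of $(z-Q)(w-\tilde Q)$.

Next we count zeros. By Descartes' rule for Laplace transforms, a nonzero combination of $\chi_0,\dots,\chi_n$ has at most $n$ real zeros, counted with multiplicity. A nonzero combination of $\chi_n,\chi_{n+1}$ is orthogonal to $\psi_0,\dots,\psi_{n-1}$, so it changes sign at least $n$ times. It therefore has no multiple real zero.

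It follows that the Wronskian of $\chi_n,\chi_{n+1}$ never vanishes. Since $\chi_{n+1}/\chi_n\to+\infty$ at $+\infty$, *this ratio increases between its poles*. The same count shows that the zeros of $p_n$ and $p_{n+1}$ are real and interlace.

### 1.2 Large N limit

Appendices 1–3 use only Section 1.1 and establish four facts. Here $i,j$ are fixed integers.

**(A)** $Q_{N+i,N+j}$ and $\tilde Q_{N+i,N+j}$ converge to the coefficients of $x^{j-i}$ in $\Lambda$ and $\tilde\Lambda$. The extreme coefficients are nonzero.

**(B)** $\displaystyle\frac{\psi_{N+j}}{\psi_N}\to x_+^j,\qquad\frac{\tilde\psi_{N+j}}{\tilde\psi_N}\to y_-^{-j},\qquad K\sim\psi_N\tilde\psi_N\frac{y_-}{x_+-y_-}.$

**(C)** Let $x_0,\dots,x_{\tilde d}$ be all the roots of $\Lambda(x)=\lambda$. The values $\tilde\Lambda(x_i)$ are distinct except for finitely many $\lambda$. For every $\lambda\in(b,\lambda_c)$, the value $m(\lambda)$ occurs only once.

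**(D)** For $n\le N$ and real $s$,
$$|\psi_n(s)|\le e^{N(-cs^2/2+C+C|s|)},\qquad|\chi_n(s)|\le e^{N(s^2/(2c)+C+C|s|)},$$
and likewise with tildes.

We now find the asymptotics of $\chi_n$. By (A), the recursion expresses every $\chi_{N+j}$ in terms of $\vec\chi=(\chi_N,\dots,\chi_{N+\tilde d})$. Thus
$$\vec\chi\,'=N\vec\chi\,D_N(\lambda),$$
where the polynomial matrix $D_N$ converges to a matrix $D$ with eigenvalues $\tilde\Lambda(x_i)$. There is a similar system for $\vec\psi=(\psi_N,\dots,\psi_{N+\tilde d})$.

By (1.3) and Appendix 1, $\chi_{N+j}>0$ on any compact subset of $(b,\infty)$ for large $N$. So $\chi_{N+j+1}/\chi_{N+j}$ is positive and increasing there. Along a subsequence it has a nondecreasing limit $r$ with values in $[0,\infty]$.

Take a continuity point $\lambda$ of $r$ at which the $\tilde\Lambda(x_i)$ are distinct. Along a further subsequence,
$$\frac{\chi_{N+k}(\lambda+\xi/N)}{|\vec\chi(\lambda)|}\to v_k(\xi)=\sum_it_i\,x_i^{-k}e^{\xi\tilde\Lambda(x_i)},\qquad(t_i)\ne0 .$$
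The exponentials are linearly independent, so $v_j\not\equiv0$. Hence $r(\lambda)$ is finite and $v_{j+1}=r(\lambda)v_j$. This forces $1/r(\lambda)$ to be one of the $x_i$, and therefore $x_+$ or $x_-$.

The choice $x_+$ is impossible, because a generic $\lambda'\in(b,\lambda)$ would give $r(\lambda')\ge1/x_+(\lambda')>r(\lambda)$. Monotonicity makes the convergence locally uniform, and we obtain
$$\frac{\chi_{N+j}}{\chi_N}\to x_-^{-j},\qquad\frac{\chi_N'}{N\chi_N}\to m,\qquad\frac{\tilde\chi_{N+j}}{\tilde\chi_N}\to y_+^j,\qquad\frac{\tilde\chi_N'}{N\tilde\chi_N}\to\tilde m .\tag{1.5}$$

On $(b,\lambda_c)$ the eigenvalue $m$ is simple. So $D_N$ has an eigenvalue $m_N$, with right eigenvector $e_N$, both converging with all derivatives. We have
$$(\vec\chi e_N)'=Nm_N\,\vec\chi e_N+\vec\chi e_N' .$$
By (1.5), $\vec\chi/\chi_N$ tends to the corresponding left eigenvector. Hence $\vec\chi e_N/\chi_N$ has a continuous nonzero limit, and
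$$\log\frac{\chi_N(\lambda')}{\chi_N(\lambda)}=N\int_\lambda^{\lambda'}m_N+O(|\lambda'-\lambda|)+o(1).\tag{1.6}$$

### 1.3 Darboux–Christoffel formulas and the densities

Let $\Pi$ project on the indices $n<N$. The commutators $[Q,\Pi]$ and $[\tilde Q,\Pi]$ involve only indices $N+O(1)$. If $f_{N+j}\sim f_Nx^{-j}$ and $f^*_{N+j}\sim f^*_Ny^j$, summing finite geometric series gives
$$f[\tilde Q,\Pi]f^*=f_Nf_N^*\Big(x\,\frac{\tilde\Lambda(x)-\tilde\Lambda(y)}{y-x}+o(1)\Big).\tag{1.7}$$
The same formula holds for $Q$ and $\Lambda$.

From (1.2) we get $(\lambda'-\lambda)H(\lambda,\lambda')=\chi(\lambda')[Q,\Pi]\psi(\lambda)$. The right side vanishes at $\lambda'=\lambda$, so the mean value theorem and Gronwall's lemma give, on compact sets,
$$|H(\lambda,\lambda')|\le CNe^{CN|\lambda-\lambda'|}\,|\vec\psi(\lambda)|\,|\vec\chi(\lambda)| .\tag{1.8}$$

Every interval $[b-\delta,b+\delta]$ contains, for large $N$, a point where $R\ge1$. By (1.8), Gronwall's lemma, (B) and (1.5),
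$$\psi_N\chi_N(b+\delta)\ge e^{-C\delta N-o(N)},\tag{1.9}$$
with $C$ independent of $\delta\le1$.

On $(b,\infty)$ we have $N^{-1}(\log\psi_N\chi_N)'\to-\kappa$, and
$$R'=N\chi[\tilde Q,\Pi]\psi\sim-N\kappa\,\psi_N\chi_N\frac{x_-}{x_+-x_-}.$$
Integrate from $\lambda$ to a large fixed $L$. By (D) and (1.9), $R(L)$ is negligible. Laplace's method at the end point $\lambda$ yields
$$R\sim\psi_N\chi_N\frac{x_-}{x_+-x_-},\qquad\tilde R\sim\tilde\psi_N\tilde\chi_N\frac{y_-}{y_+-y_-}.\tag{1.10}$$
Letting $\delta\to0$ in (1.9), and using $\int R=N$ for the upper bound, we get $N^{-1}\log R\to-I$.

### 1.4 The mixed correlation function

Put $\Theta=e^{-N\lambda\mu}E$ and $T=e^{-N\lambda\mu}\chi_N(\lambda)\tilde\chi_N(\mu)$. By (B) and (1.10),
$$g_N=1+A_N\frac\Theta T,\qquad A_N\to A=\frac{(x_+-x_-)(y_+-y_-)}{x_-(x_+-y_-)}>0 .\tag{1.11}$$
One checks that $1+Ax_-/(x_--y_+)=\mathcal X$. Also $T\ge e^{-CN}$ on compact sets, by (1.10) and (D).

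Equations (1.2) give
$$\partial_\lambda\Theta=-Ne^{-N\lambda\mu}\chi[\tilde Q,\Pi]\tilde\chi,\qquad\partial_\mu\Theta=Ne^{-N\lambda\mu}\chi[Q,\Pi]\tilde\chi .$$
With (1.5) and (1.7) this becomes
$$d\Theta=-NT\Big(\frac{x_-}{x_--y_+}\,d\Phi+o(1)\Big),\qquad d\log T=-N\big(d\Phi+o(1)\big).\tag{1.12}$$
The first form extends continuously across the middle arc. It remains to fix the constant of integration, which differs on the two sides of the arc.

**Below the arc.** Let $(\lambda,\mu)\in\mathcal C$. We have $g_N\ge0$ and $\int g_N(\lambda',\mu)R(\lambda')d\lambda'=N$. By (1.9), some $\lambda_0\in[b+\delta,b+2\delta]$ therefore has $|\Theta|\le e^{C\delta N}T$.

The function $\Phi(\cdot,\mu)$ decreases strictly on $(b,\lambda]$. So for small $\delta$, $\Theta(\lambda_0,\mu)$ is exponentially smaller than $T(\lambda,\mu)$. Integrating (1.12) from $\lambda_0$ to $\lambda$ gives
$$\Theta\sim T\frac{x_-}{x_--y_+}\qquad(x_->y_+).\tag{1.13}$$

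**Above the arc.** Let $x_-<y_+$. If $\partial_\mu\Phi\le0$, then $y_+\ge x_+$, so $\mu\ge\tilde\Lambda(x_+)>m$ and $\partial_\lambda\Phi>0$. By symmetry we may thus assume $\partial_\mu\Phi>0$.

Join $(\lambda,\mu)$ to $(L,L)$ by the following path. Increase $\mu$ until $y_+=x_+$, follow that outer arc up to height $L$, and then increase $\lambda$ to $L$. For large $L$ this is possible, since the outer arcs have slopes $>c$ and $<1/c$. The function $\Phi$ increases strictly along the path, with nonzero initial derivative.

By (D), $|1-\Theta(L,L)|\le e^{-N((1-1/c)L^2-CL)}$, which is negligible compared with $T(\lambda,\mu)$. Integrating (1.12) gives
$$\Theta=1+T\frac{x_-}{x_--y_+}(1+o(1))\qquad(x_-<y_+).\tag{1.14}$$

**Across the arc.** Take $(\lambda,\mu)$ as in Theorem 2, and integrate $\partial_\lambda\Theta$ over $[\lambda-\delta,\lambda+\delta]$. At the two ends $T$ is exponentially smaller than at $\lambda$, and $\Theta$ equals $O(T)$ and $1+O(T)$ respectively.

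Near the arc, $\partial_\lambda\Theta/(NT)$ is close to $x\tilde\Lambda'(x)$. By (1.6), with Gaussian domination,
$$T\big(\lambda+s/\sqrt{N|m'|},\,\mu\big)\big/T(\lambda,\mu)\to e^{-s^2/2-\epsilon s}.$$
Recall that $m'=\tilde\Lambda'(x)/\Lambda'(x)$. The whole integral and its left half then give
$$\frac1T\sim\sqrt{2\pi N}\;x\sqrt{-\Lambda'\tilde\Lambda'}\;e^{\epsilon^2/2},\qquad\Theta\to\frac1{\sqrt{2\pi}}\int_{-\infty}^\epsilon e^{-s^2/2}ds .\tag{1.15}$$
Inserting this in (1.11) proves Theorem 2.

It also shows that $N^{-1}\log T\to0$ on the arc. By (1.12), $N^{-1}\log T\to-\Phi$ everywhere. Theorem 1 now follows from (1.11), (1.13) and (1.14).

*Remarks:*

- The kernel $N\tilde K$ of [1] is $1-\Theta$. The form $\epsilon^{-1}e^{-\epsilon^2/2}$ found there is the tail of (1.15). The kernel $K$ is regular on this arc, so $\mathcal X$ has a simple pole.
- The effective action of [6,7] corresponds to $e^{N\lambda\mu}K=R\tilde R\,e^{N\Phi+o(N)}$. We have $R_{11}\sim e^{N\lambda\mu}K$ in $\mathcal B$. This expression is exponentially too large in $\mathcal C$ and exponentially too small in $\mathcal W$.

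### 1.5 Conditioning on one eigenvalue

We prove Theorem 3. The conditioned law is proportional to $\det(\lambda-M')^2\,\mathbb P^\lambda_{N-1}$. By Appendix 1 its density with respect to $\mathbb P^\lambda_{N-1}$ is bounded in $L^2$.

So, outside an exponentially unlikely event, two things hold. First, $\mu_1$ lies within $\delta$ of a bounded deterministic number $\bar\mu_N\ge\tilde b-o(1)$. Second, by interlacing with the lower $(N-1)\times(N-1)$ block of $\tilde M$, all the other eigenvalues lie below $\tilde b+\delta$.

The conditional density of eigenvalues of $\tilde M$ is $g_N\tilde R$. By Section 1.4 its exponent is $-\tilde I<0$ in $\mathcal C\cup\mathcal W$ and on their boundaries, and $\Phi-\tilde I$ in $\mathcal B$. Moreover
$$\partial_\mu(\Phi-\tilde I)=\lambda-\Lambda(y_-).$$

If $\lambda\le\lambda_c$, this derivative is negative and $\Phi-\tilde I\le0$ at $\mu=m(\lambda)$. The exponent is then negative for every $\mu>\tilde b$, so $\bar\mu_N\to\tilde b$.

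If $\lambda>\lambda_c$, the exponent vanishes at $\mu=m(\lambda)$, so $\bar\mu_N\to m(\lambda)$. Near this point, up to an exponentially small mass, $\mu_1$ has density $g_N\tilde R\sim e^{N\lambda\mu}K/R$. By (B) this is asymptotically a constant times a continuous positive function times $e^{N\lambda\mu}\tilde\psi_N(\mu)$.

The analytic functions $N^{-1}(\log\tilde\psi_N)'$ converge with their derivatives to $-\Lambda(y_-)$, whose derivative at $m(\lambda)$ is $-1/m'(\lambda)$. Laplace's method, centered at the maximum $\mu_N$ of $e^{N\lambda\mu}\tilde\psi_N$, completes the proof.

## 2. The eigenvectors

Now condition on an eigenvalue $\lambda$ of $M$ and an eigenvalue $\mu$ of $\tilde M$, with unit eigenvectors $u$ and $v$. Call this law $\mathbb P_{\lambda\mu}$, and set $q=|u^*v|^2$.

Let $\omega(z,w)$ be the limit of $N^{-1}\mathbb E\operatorname{tr}(z-M)^{-1}(w-\tilde M)^{-1}$ in the unconditioned model, continued analytically to $z>b$, $w>\tilde b$. Appendix 4 shows that
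$$1-\omega(\lambda,\mu)=\frac{\mathcal E(\lambda,\mu)}{(\tilde\Lambda(x_+)-\mu)(\Lambda(y_-)-\lambda)},\qquad\mathcal E=-\operatorname{lc}(\tilde V')\prod_i\big(\mu-\tilde\Lambda(x_i)\big),\tag{2.1}$$
where lc denotes the leading coefficient.

Thus $\omega=1$ on the middle arc. Since $\omega$ decreases strictly in each variable, $\omega>1$ in $\mathcal C$ and $\omega<1$ in $\mathcal B\cup\mathcal W$.

**Theorem 4.** *For $(\lambda,\mu)\in\mathcal B$, we have $q\to1-\omega(\lambda,\mu)$ in probability. For $(\lambda,\mu)\in\mathcal C\cup\mathcal W$, $Nq$ converges in law to an exponential variable of mean*
$$\frac{\omega(\lambda,\mu)-1}{(\mu-m(\lambda))(\lambda-\tilde m(\mu))}.$$

### 2.1 The conditioned model

Let $\mathcal G$ be the event that all the other eigenvalues lie in $[-L,L]$, those of $M$ at distance at least $\delta$ from $\lambda$, and those of $\tilde M$ at distance at least $\delta$ from $\mu$. We claim that $\mathbb P_{\lambda\mu}(\mathcal G)\to1$ for small $\delta$ and large $L$.

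The conditional density of a further eigenvalue $\lambda'$ of $M$ is $R_{21}/R_{11}$, where $R_{21}$ is a $3\times3$ determinant of kernels. In each of the three regions, Section 1.4 gives $R\tilde R+|KE|\le CR_{11}$ and $R_{11}\ge e^{-CN}$.

For $|\lambda'-\lambda|\le\delta$, (1.8) and the asymptotics of $K$ and $E$ give $R_{21}/R_{11}\le e^{C\delta N+o(N)}R(\lambda)$. This is exponentially small when $\delta$ is small. For $|\lambda'|>L$, each term of $R_{21}$ contains a factor $\psi_n(\lambda')$, and a factor $\chi_k(\lambda')$ or $e^{N\lambda'\mu}$. So (D) bounds it by $e^{N(C-c'\lambda'^2)}$ with $c'>0$. The same estimates hold for $\tilde M$, which proves the claim.

Let $G$ be $(\lambda-M)^{-1}$ on $u^\perp$, with $Gu=0$, and define $\tilde G$ likewise. Write $B_{uu}=u^*Bu$. On $\mathcal G$, moving $\lambda$ to $\lambda+\xi/N$ with all else fixed multiplies the joint density of eigenvalues and eigenvectors by
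$$\exp\Big(\xi\big(\tilde M_{uu}-V'(\lambda)+\tfrac2N\operatorname{tr}G\big)+O(1/N)\Big).\tag{2.2}$$
This has two consequences.

First, on $\mathcal G$ we have $G=f(M)$ and $\tilde G=\tilde f(\tilde M)$ for fixed bounded Lipschitz functions $f,\tilde f$. Under $\mathbb P$, the normalized traces of $f(M)$, $\tilde f(\tilde M)$ and their product deviate from their limits with probability at most $e^{-c'N^2}$ (Appendix 1). The factor (2.2) is bounded, so we can average over a square of side $1/N$ at $(\lambda,\mu)$ and transfer this bound to $\mathbb P_{\lambda\mu}$. The cost is at most $CN^4/R_{11}\le e^{CN}$. Hence, in probability,
$$\tfrac1N\operatorname{tr}G\to\omega(\lambda),\qquad\tfrac1N\operatorname{tr}\tilde G\to\tilde\omega(\mu),\qquad\tfrac1N\operatorname{tr}G\tilde G\to\omega(\lambda,\mu).$$

Second, the expectation of (2.2) on $\mathcal G$ is asymptotic to $R_{11}(\lambda+\xi/N,\mu)/R_{11}(\lambda,\mu)$. This ratio tends to $e^{-\xi\kappa}$ in $\mathcal C\cup\mathcal W$, and to $e^{\xi(\mu-\tilde\Lambda(x_+))}$ in $\mathcal B$, for every real $\xi$. With (1.1) we conclude that, in probability,
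$$\Delta:=\mu-\tilde M_{uu}-\tfrac1N\operatorname{tr}G\ \to\ \begin{cases}0&\text{in }\mathcal B,\\ \mu-m\ne0&\text{in }\mathcal C\cup\mathcal W.\end{cases}\tag{2.3}$$
Likewise $\tilde\Delta=\lambda-M_{vv}-\frac1N\operatorname{tr}\tilde G$ tends to $0$ or to $\lambda-\tilde m\neq0$.

### 2.2 Loop equations for the eigenvectors

Fix $\tilde M$ and the eigenvalues of $M$, within $\mathcal G$. Let $B$ be a hermitian function of $\tilde M$, and put $\zeta=(1-uu^*)Bu$. The vector field $\mathcal DM=\zeta u^*+u\zeta^*$ is tangent to the unitary orbit of $M$, and $\mathcal Du=G\zeta$.

This field rotates $u$ towards each other eigenvector $u_k$, with complex coefficient $u_k^*Bu/(\lambda-\lambda_k)$. The real and imaginary rotations each contribute $(u_k^*Bu_k-B_{uu})/(\lambda-\lambda_k)$ to its divergence. The divergence is therefore $2(\operatorname{tr}GB-B_{uu}\operatorname{tr}G)$.

Integrating by parts against $e^{N\operatorname{tr}M\tilde M}$ gives, for smooth $F$,
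$$\mathbb E\Big[F\Big((\tilde MB)_{uu}-(\mu-\Delta)B_{uu}+\tfrac1N\operatorname{tr}GB\Big);\mathcal G\Big]=-\frac1{2N}\,\mathbb E[\mathcal DF;\mathcal G].\tag{2.4}$$

Take $B=\tilde G$. The inner bracket becomes
$$\Xi=\Delta\,\tilde G_{uu}-(1-q)+\tfrac1N\operatorname{tr}G\tilde G .$$
Since $\mathcal D\Xi$ is bounded on $\mathcal G$, the choice $F=\Xi$ gives $\mathbb E[\Xi^2;\mathcal G]=O(1/N)$. In $\mathcal B$, (2.3) then gives $q\to1-\omega(\lambda,\mu)$.

In $\mathcal C\cup\mathcal W$, take $B=vv^*$. The bracket is $\Delta q+G_{vv}/N$, and $\mathcal Dq=2qG_{vv}$. The choice $F=1$ shows that $q\to0$. The counterpart of $\Xi\to0$, with the matrices exchanged, then gives $G_{vv}\to(1-\omega)/(\lambda-\tilde m)$.

Finally put $s=Nq$ and $F=(1-e^{-\theta s})/s$, with $\theta>0$. Equation (2.4) reads
$$\mathbb E\big[\Delta(1-e^{-\theta s})+\theta G_{vv}e^{-\theta s};\mathcal G\big]=0 .$$
Hence $\mathbb Ee^{-\theta s}\to(1+\theta\sigma)^{-1}$, where $\sigma=-\lim G_{vv}/\Delta$. This proves Theorem 4.

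### 2.3 Conclusions

For convex actions, every arc of the positive real branch of the spectral curve has a probabilistic meaning. The outer arcs give the outlier that one matrix induces in the other. The middle arc is where two outliers cease to be independent up to a constant factor and their eigenvectors begin to align.

As an example, take two GUE matrices with spectrum $[-2,2]$ and correlation $r\in(0,1)$. Write $\lambda=\theta+1/\theta$ and $\mu=\tilde\theta+1/\tilde\theta$, with $\theta,\tilde\theta>1$. The middle arc is $r\theta\tilde\theta=1$, and
$$\mathcal X=\frac{(1-r\theta/\tilde\theta)(1-r\tilde\theta/\theta)}{(1-r\theta\tilde\theta)(1-r/(\theta\tilde\theta))},\qquad q\to\frac{\theta\tilde\theta-1/r}{\theta\tilde\theta-r}\quad\text{in }\mathcal B .$$

We have not treated non-convex actions, the end points of the middle arc, or the overlap on the boundaries between the regions. We also give no rate for $m_N\to m$.

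## Appendix 1. Consequences of convexity

Let $|\cdot|$ be the Hilbert–Schmidt norm and $\|\cdot\|$ the operator norm. Call a law $e^{-NU}dX$ *convex* if $U-c_0|X|^2/2$ is convex, where $c_0=c-1$. The trace of a convex function is convex, so $\mathbb P_n$ is convex. We use these standard facts [16,17]:

- Marginals of a convex law, and its restrictions to affine subspaces, are convex.
- If $F$ is $\ell$-Lipschitz, then $\mathbb Ee^{F-\mathbb EF}\le e^{\ell^2/(2c_0N)}$.
- For smooth $U$ with minimum at $X_*$, we have $\mathbb E|X-X_*|^2\le\dim/(c_0N)$. Also $W_2(\nu,\mathbb P)^2\le(c_0N)^{-2}\,\mathbb E_\nu|\nabla\log(d\nu/d\mathbb P)|^2$.

Let $X$ be an $n\times n$ hermitian matrix, $n\le3N$, with a convex, unitarily invariant law and eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Its mean is scalar, and a net on the unit sphere gives $\mathbb E\|X-\mathbb EX\|\le C\sqrt{n/N}$. In particular, all moments of $\|M\|$ and $\|\tilde M\|$ are bounded under $\mathbb P_n$.

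**(a) No outliers.** Given $\lambda_{k+1},\dots,\lambda_n$, the top $k$ eigenvalues are those of a $k\times k$ matrix $Y>\lambda_{k+1}$ with density proportional to
$$e^{-NU(Y\oplus\operatorname{diag}(\lambda_j)_{j>k})}\prod_{j>k}\det(Y-\lambda_j)^2 .$$
This law is again convex and invariant, so $\mathbb E(\lambda_1-\lambda_k)\le C\sqrt{k/N}$. Take $k=\lfloor\delta N\rfloor$ and let $\delta\to0$. If $n=N+O(1)$ and the spectral measure converges to $\rho$, it follows that $\mathbb E\lambda_1\to b$. Similarly $\mathbb E\lambda_n\to a$.

**(b) Determinants.** Let the interval $\mathcal I$ contain $[\mathbb E\lambda_n-\delta,\mathbb E\lambda_1+\delta]$, and let $\hat X$ be $X$ with its eigenvalues clipped to $\mathcal I$. For $\operatorname{dist}(z,\mathcal I)\ge\delta$, write
$$\det(z-X)=e^{\ell(z)}\eta(z),\qquad\ell(z)=\mathbb E\operatorname{tr}\log(z-\hat X).$$
Then $\eta$ is bounded in every $L^p$, and $\mathbb E\eta\ge1-o(1)$ for real $z$.

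Indeed, $\operatorname{tr}\log(z-\hat X)$ is $C\sqrt N$-Lipschitz. The ratio $\det(z-X)/\det(z-\hat X)$ equals 1 outside an exponentially unlikely event. Its modulus is at most $\exp(\delta^{-1}\operatorname{tr}\operatorname{dist}(X,\mathcal I))$, where the exponent is $C\sqrt N$-Lipschitz with mean $o(1)$. The lower bound follows from Jensen's inequality.

By (1.3), the zeros of $p_n$ are therefore uniformly bounded for $n\le3N$.

**(c) The law $\mathbb P^\lambda_n$.** Let $n=N+O(1)$. This law is $\mathbb P_{n+1}$ conditioned on the first row of $M$ being $(\lambda,0,\dots,0)$. If we condition on another first row, the gradient of the log-density changes by at most $CN(1+\|M\|)^d$ in norm.

Apply the $W_2$ inequality and average over the row. This couples $(M',\tilde M)$ under $\mathbb P_n^\lambda$ with the same blocks under $\mathbb P_{n+1}$, at bounded mean square distance. The spectral measures under $\mathbb P_{n+1}$ tend to $\rho,\tilde\rho$ (Appendix 2), so those under $\mathbb P_n^\lambda$ do too, and the norms have bounded mean.

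Thus (a) and (b) apply to $M'$ and to the lower block of $\tilde M$, locally uniformly in $\lambda$.

## Appendix 2. The recursion coefficients

Write $\lambda p_n=p_{n+1}+\sum_{k=0}^{\tilde d}a_k(n)p_{n-k}=(Jp)_n$, and define $\tilde J$ similarly.

**Bounds.** The zeros are bounded and interlace. So $p_{n-k}/p_n=z^{-k}(1+O(1/z))$ and $z-p_{n+1}/p_n$ have bounded Laurent coefficients at infinity. By triangularity, the $a_k(n)$ are bounded for $n<3N$.

The equations of motion [1] are
$$V'(J)_{n,n-1}=\gamma_n^2+\frac nN,\qquad a_k(n)=\gamma_n^2\cdots\gamma_{n-k+1}^2\,\tilde V'(\tilde J)_{n-k,n}.$$
The first bounds $\gamma_n$ from above. Each term of $V'(J)_{n,n-1}$ contains a step from an index $\ge n$ to an index $<n$, and by the second equation that step is $O(\gamma_n^2)$. Hence
$$c'n/N\le\gamma_n^2\le C\qquad(n\le2N).$$

This gives $|\log h_n|\le CN$, and so (D). It also bounds the entries of $Q,\tilde Q$ near $N$, and keeps their extreme diagonals away from zero. Finally, $\mathbb E_n\operatorname{tr}M^k=\sum_{i<n}(Q^k)_{ii}$, so $\mathbb P_{N+j}$ has the same limiting spectral measures as $\mathbb P_N$.

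**Slow variation.** Multiply the weight by $e^{\tau\operatorname{tr}M}$. All the bounds above remain uniform for $|\tau|\le N$. Differentiating the orthogonality relations gives the Toda equations
$$\dot a_k(n)=a_{k+1}(n+1)-a_{k+1}(n)+a_k(n)\big(a_0(n)-a_0(n-k)\big),$$
$$\partial_\tau\log\gamma_n^2=a_0(n)-a_0(n-1),\qquad\partial_\tau\mathbb E_n\operatorname{tr}M=a_1(n).$$

Let $X=(M,\tilde M)$, and let $\mathcal S(X)$ be the trace of the action. Run the Langevin equation
$$dX=\big(-\nabla\mathcal S(X)+(\tau/N)(\mathrm{Id},0)\big)dt+\sqrt{2/N}\,dW$$
for the three parameters $\tau$ and $\tau\pm h$. Use the same noise and the same initial point, distributed according to the equilibrium for $\tau$. Call the solutions $X_0,X_\pm$.

Convexity gives $|X_\pm-X_0|\le ChN^{-1/2}$. For $Y=X_++X_--2X_0$ and fixed $h$, Taylor's formula gives
$$\frac d{dt}|Y|\le-c_0|Y|+\frac CN(1+\|X_0\|)^{\max(d,\tilde d)}.$$
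So $\mathbb E|Y|\le C/N$. Letting $t\to\infty$, the second difference in $\tau$ of $\mathbb E_n\operatorname{tr}M$ is $O(N^{-1/2})$.

Now take any subsequential limit of the coefficients at $n=N+j$. It is a bounded solution of the Toda equations for $(j,\tau)\in\mathbb Z\times\mathbb R$, with $\log\gamma$ bounded, and we have just shown that $\dot a_1=0$.

Then $\dot a_0=a_1(j+1)-a_1(j)$ is constant in $\tau$, so it vanishes by boundedness. In turn $a_0(j)-a_0(j-1)=\partial_\tau\log\gamma_j^2$ is constant in $\tau$, and vanishes too. We are left with
$$\dot a_k=a_{k+1}(j+1)-a_{k+1}(j).$$
If $a_k$ is independent of $j$, then $a_{k+1}$ is affine in $j$ and bounded, hence independent of $j$. By induction all the $a_k$ are independent of $j$.

The same argument, with the matrices exchanged, applies to $\tilde J$ and $\gamma$. This proves (A) along subsequences. Uniqueness of the limit is shown next.

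## Appendix 3. The shape of the curve

We work along a subsequence on which (A) holds.

**The physical sheets.** By Appendix 1, the zeros of $p_{N+j}$ accumulate only in $[a,b]$. By interlacing, $p_{N+j}/p_{N+j+1}$ is the Stieltjes transform of a probability measure. So $\psi_{N+j+1}/\psi_{N+j}$ forms a normal family on $\mathbb C\setminus[a,b]$.

For large $z$, a limit of $\psi_{N+j}/\psi_N$ solves the limiting recursion and decays geometrically as $j\to-\infty$. It can therefore contain only the large root of $\Lambda(x)=z$. By Vitali's theorem, $\psi_{N+j}/\psi_N\to x(z)^j$, with $\Lambda(x(z))=z$ on all of $\mathbb C\setminus[a,b]$.

The map $x$ is injective, preserves the upper half-plane $\mathbb H$, and sends $(b,\infty)$ increasingly onto an interval $(\beta,\infty)$ with $\beta>0$.

In Appendix 1(b), $\mathbb E\eta=p_Ne^{-\ell}$ is locally bounded and has no zeros. By Hurwitz's theorem it is also locally bounded away from zero. Hence $p_N'/(Np_N)\to\omega$, and (1.2) gives
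$$\tilde\Lambda(x(z))=V'(z)-\omega(z).$$

Symmetrically, $\tilde\psi_{N+j}/\tilde\psi_N\to y(w)^{-j}$. The map $y$ exchanges the two half-planes and sends $(\tilde b,\infty)$ decreasingly onto an interval $(0,\tilde\beta)$. Let $\Omega,\tilde\Omega$ be the images of $x$ and $y$. They contain punctured neighborhoods of $\infty$ and $0$ respectively.

**Uniqueness.** For large $\lambda$, one value $\tilde\Lambda(x_i)$ is asymptotic to $V'(\lambda)$. The others are asymptotic to the $\tilde d$ roots of $\operatorname{lc}(\tilde V')w^{\tilde d}=\lambda$. These are distinct, using $c>1$ when $d=\tilde d=1$. This proves the first part of (C).

The parametrization is therefore birational onto the curve determined by $\rho$, so it is unique up to a Möbius map. The positions of the poles and the common positive coefficient $\alpha$ fix that map. Hence (A) holds along the whole sequence.

**The sheets are disjoint.** By (1.4),
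$$F_N(z,w):=\sum_{k\le N}\frac{\psi_k(z)\tilde\psi_k(w)}{\psi_N(z)\tilde\psi_N(w)}=\frac{\mathbb E[\eta(z)\tilde\eta(w)]}{\mathbb E\eta(z)\,\mathbb E\tilde\eta(w)} .$$
This is locally bounded on the product of the two slit planes. For large $z,w$, dominated convergence gives $F_N\to(1-y(w)/x(z))^{-1}$.

By Vitali's theorem the limit holds everywhere and has no pole. This proves (B), and also $\Omega\cap\tilde\Omega=\emptyset$. In particular $\tilde\beta\le\beta$.

By (1.1), the rational function $\tilde\Lambda'/\Lambda'$ exceeds $c$ on $(\beta,\infty)$ and lies in $(0,1/c)$ on $(0,\tilde\beta)$. It follows that $\tilde\beta<\beta$, and that both derivatives have the required signs on these two intervals.

**The middle arc.** The set $\mathcal A=\mathbb H\setminus\overline{\Omega\cup\tilde\Omega}$ is bounded and stays away from $0$. On $\partial\Omega\cap\mathbb H$ we have $\Lambda\in[a,b]$ and $\operatorname{Im}\tilde\Lambda\ge0$. On $\partial\tilde\Omega\cap\mathbb H$ we have $\tilde\Lambda\in[\tilde a,\tilde b]$ and $\operatorname{Im}\Lambda\le0$. By the maximum principle,
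$$\operatorname{Im}\Lambda<0<\operatorname{Im}\tilde\Lambda\quad\text{in }\mathcal A .$$

Since $x$ is algebraic, its boundary values $x(s+i0)$ form a continuous injective path that avoids $0$. Because $b$ is in the support of $\rho$, the Puiseux expansion shows that this path lies in $\mathbb H$ for $s$ just below $b$. Follow it from $\beta$ until it first returns to the real axis.

It must return at a negative point. Otherwise $\operatorname{Im}\Lambda$ would vanish on the boundary of a domain whose closure contains no pole. The connected unbounded set $x(\mathbb H)$ lies outside this arch. So $\overline\Omega$ misses small upper half-discs centered on $(0,\beta)$.

Symmetrically, $\overline{\tilde\Omega}$ misses small upper half-discs centered on $(\tilde\beta,\infty)$. Small upper half-discs centered on $(\tilde\beta,\beta)$ thus lie in $\mathcal A$, which gives $\Lambda'<0<\tilde\Lambda'$ there.

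Finally, suppose that $\Lambda(x)=\lambda\in(b,\lambda_c)$ and $\tilde\Lambda(x)=m(\lambda)>\tilde b$. The description of $\Omega$, $\tilde\Omega$, their boundaries and $\mathcal A$ excludes non-real $x$. Negative $x$ is excluded because $\Lambda\le a$ there, by our result applied to $(-M,-\tilde M)$. The root $x_+$ is excluded because $\kappa>0$. Only the simple root $x_-$ remains, which completes (C).

## Appendix 4. The mixed resolvent

We follow Appendix 6 of [1]. We can write $N^{-1}\mathbb E\operatorname{tr}f(M)\tilde f(\tilde M)=\iint f\tilde f\,d\nu_N$ for a probability measure $\nu_N$. Any subsequential limit has marginals $\rho,\tilde\rho$, and it defines a function $\omega(z,w)$.

For non-real $z,w$, integrate by parts in $M$ along $(z-M)^{-1}(w-\tilde M)^{-1}$. Normalized traces factorize by concentration, and we find
$$(V'(z)-\omega(z)-w)\,(1-\omega(z,w))=V'(z)-w-\iint\frac{V'(z)-V'(s)}{z-s}\,\frac{d\nu(s,t)}{w-t}.$$
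The right side is a polynomial in $z$. Together with the symmetric equation, this shows that
$$\mathcal E=(V'(z)-\omega(z)-w)\,(\tilde V'(w)-\tilde\omega(w)-z)\,(1-\omega(z,w))$$
is a polynomial in both variables.

Its leading term in $w$ is $-\operatorname{lc}(\tilde V')\,w^{\tilde d+1}$. It vanishes on an arc of the curve, and hence on the whole curve. By (C) it equals the product in (2.1). In particular, the limit does not depend on the subsequence.
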